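# How Local Is Blind Source Separation? Separability from Null Sets

Claude

*Autonomous unpublished manuscript*

**For sources with smooth densities, linear blind source separation (BSS) is a local problem: a small open piece of the mixture distribution determines the mixing matrix (Theis, 2004). We ask how much of the distribution is needed when there is no density. For singular continuous sources, its null sets almost suffice. Independence of the sources and of the outputs can be weakened to absolute continuity with respect to some product measure, and the mixing may be any $\mathcal C^1$ local diffeomorphism. The Jacobian of the mixing-separating map is then almost surely triangular up to permutations, and every triangular matrix does occur. We remove this indeterminacy for identically distributed sources under analytic mixing, and for Cantor-like sources under $\mathcal C^1$ mixing. Finally, we determine exactly for which atomless sources linear BSS is local.**

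## 1 Introduction

A BSS model is separable if every demixing map with independent outputs recovers the sources up to trivial indeterminacies. For linear mixtures, separability follows from the Darmois-Skitovitch theorem (Comon, 1994; see Forré, 2026, for a recent account). Theis (2004) derived it from the fact that an independent random vector has a logarithmic density with diagonal Hessian. One Hessian with distinct eigenvalues already determines the whitened mixing matrix, so he concluded that linear BSS is local (see also Lin, 1998). His figure 1 also shows a density that splits into a product locally but not globally.

This argument needs two derivatives of a density. Characteristic functions need no density, but they use the whole distribution. So how local is BSS for arbitrary sources? The extreme case is to observe the mixture through an unknown measurable window with unknown weights. Then only information about null sets survives. For sources with positive densities, this information is worthless. We show that for all singular continuous sources, it determines the mixing up to a triangular indeterminacy, even if the mixing is nonlinear.

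Earlier results for dependent sources and linear mixtures assume vanishing moments or cumulants (Mesters & Zwiernik, 2022), mean independence (Ribot, Seigal, & Zwiernik, 2025), or a support with product structure (Cruces, 2010). Nonlinear mixtures are not separable in general (Hyvärinen & Pajunen, 1999), but irregular densities help. Barin-Pacela, Ahuja, Lacoste-Julien, and Vincent (2024) recover a quantization of dependent sources from discontinuities of the density. Manring and Huang (2026) prove separability for analytic maps when inputs and outputs are independent and identically distributed (i.i.d.) with the same Laplace-like density. We treat a different class of sources. For it, our main theorem needs no independence, no condition on the support, no knowledge of the source laws, and only one derivative of the map.

The closest mathematical predecessor comes from ergodic theory. Host (1991) proved that if $U,V$ take values in the circle and each pair among $U,V,U+V$ has a law absolutely continuous with respect to a product measure, then the law of $(U,V)$ has no singular continuous part. His proof uses harmonic analysis on the group. We work with two coordinate systems instead of three, in any dimension and without a group, and we obtain a nonlinear version of his theorem along the way. Our proof combines Theis's separation of variables with a variant of Mattila's (1979) results on one-sided densities.

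Section 2 introduces measures of product type. Section 3 proves the triangular separability theorem and shows that it is sharp. Section 4 removes the triangular indeterminacy for two classes of sources, and section 5 returns to open windows.

## 2 Separated Measures and Measures of Product Type

All measures are Borel measures.

**Definition 1.** *A measure on $\mathbb R^n$ is* separated *if it is a product of $n$ finite measures on $\mathbb R$. It is* locally separated *at $\mathbf x$ if it agrees with a separated measure near $\mathbf x$. It is* of product type *if it is absolutely continuous with respect to a separated measure. The same words are used for a random vector with such a law.*

Every vector with finite mutual information is of product type. The property depends only on null sets, and it survives reweighting and conditioning on any event of positive probability.

**Lemma 1.** *A measure that is absolutely continuous with respect to a countable sum of separated measures is of product type. A law of product type is absolutely continuous with respect to the product of its marginals.*

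**Proof.** For the first claim, $\sum_j\bigotimes_k\lambda_{jk}\ll\bigotimes_k\sum_jc_j\lambda_{jk}$, where $c_j>0$ are small enough to make the sums on the right finite. For the second, let $P\ll\bigotimes_k\lambda_k$. The marginals have the form $p_k\lambda_k$. The set where $\prod_kp_k(x_k)>0$ carries $P$, and on this set the two products have the same null sets. ∎

In particular, an everywhere locally separated law is of product type.

Every finite measure $\alpha$ on $\mathbb R$ splits the line into three Borel sets: its atoms, a Lebesgue null set $N(\alpha)$ carrying its singular continuous part, and a set $R(\alpha)$ on which it is absolutely continuous. The following objects will replace the logarithmic Hessian.

**Definition 2.** *The* mass functions *of $\alpha$ at $u$ are*
$$m^+(\alpha,u):r\mapsto\alpha[u,u+r],\qquad m^-(\alpha,u):r\mapsto\alpha[u-r,u].$$
*For nondecreasing right-continuous $\phi,\psi:(0,\infty)\to[0,\infty)$, write $\phi\preceq\psi$ if there is an integer $C\ge1$ with $\phi(r)\le C\psi(Cr)$ for all $r<1/C$. Write $\phi\asymp\psi$ if also $\psi\preceq\phi$.*

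Both relations are transitive. They can be checked on rational $r$, so the sets that they define below are Borel.

We write $I\to u$ if $I$ ranges over nondegenerate compact intervals that contain $u$, possibly as an endpoint, with length tending to zero. Let $B_r(\mathbf x)$ denote the closed ball. We use the classical differentiation theorem in two forms.

**Lemma 2.** *Let $\alpha,\beta$ be locally finite measures on $\mathbb R^n$, and let $D$ be the density with respect to $\alpha$ of the absolutely continuous part of $\beta$.*

*i. For $\alpha$-almost all $\mathbf x$, $\beta(B_r(\mathbf x))/\alpha(B_r(\mathbf x))\to D(\mathbf x)<\infty$ as $r\to0$.*

*ii. If $n=1$, then for $\alpha$-almost all $u$, $\beta(I)/\alpha(I)\to D(u)<\infty$ as $I\to u$, and all denominators are positive.*

For part i, see Mattila (1995, theorem 2.12). Part ii is special to the line, where every finite family of intervals has a subfamily with the same union and overlap at most two. This gives the required maximal inequality for every $\alpha$.

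## 3 Separability from Null Sets

Let $\mathbf S$ take values in an open set $\Omega\subset\mathbb R^n$, and consider
$$\mathbf Y=\mathbf f(\mathbf S),\tag{3.1}$$
where $\mathbf f:\Omega\to\mathbb R^n$ is $\mathcal C^1$ with everywhere invertible Jacobian $\mathbf J_{\mathbf f}$. Here $\mathbf f$ is the mixing map followed by a candidate demixing map. Let $P$ be the law of $\mathbf S$, let $\mu_k$ and $\nu_i$ be the laws of $S_k$ and $Y_i$, and put $\mu:=\bigotimes\mu_k$ and $\nu:=\bigotimes\nu_i$.

**Definition 3.** *A* transversal *of a square matrix $(a_{ik})$ is a permutation $\pi$ with $a_{i\pi(i)}\ne0$ for all $i$. The entries $(i,\pi(i))$ of transversals are called* essential*. A matrix is* triangular up to permutations *if it becomes lower triangular after its rows and its columns are permuted separately.*

An invertible matrix has a transversal. It has exactly one if and only if it is triangular up to permutations. To see this, move a transversal to the diagonal and draw an edge $i\to k$ for each nonzero off-diagonal entry. A second transversal exists exactly when this graph has a cycle, and an acyclic graph can be ordered.

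**Theorem 1 (Separability from null sets).** *Assume that at most one source has an absolutely continuous part and at most one source has atoms. If $\mathbf S$ and $\mathbf f(\mathbf S)$ are of product type, then $\mathbf J_{\mathbf f}(\mathbf S)$ is almost surely triangular up to permutations.*

So absolutely continuous laws play the role of the gaussians, and discrete laws play the role of the constants. In the linear case, the hypothesis is exactly the right one:

**Corollary 1.** *For an independent random vector $\mathbf S$, the following are equivalent:*

*i. At most one source has an absolutely continuous part, and at most one has atoms.*

*ii. If $\mathbf A\in\mathrm{Gl}(n)$ is not triangular up to permutations, then the law of $\mathbf{AS}$ is singular to every separated measure.*

**Proof.** Assume i. If the law of $\mathbf{AS}$ is not singular to some separated measure, then $\mathbf{AS}$ becomes of product type after conditioning on an event of positive probability. Conditioning preserves i and the product type of $\mathbf S$, so theorem 1 applies.

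If i fails, let $\mathbf A$ rotate the two offending sources by 45 degrees. Conditioned on both lying in their absolutely continuous parts, or on both being atoms, $\mathbf{AS}$ is of product type. So ii fails. ∎

**3.1 The Idea in Two Dimensions.** Let $\mathbf Y=(S_1+S_2,S_1-S_2)$. If $\mathbf S$ and $\mathbf Y$ are both independent with smooth positive densities, Theis's argument gives $(\ln p_{S_1})''(x_1)=(\ln p_{S_2})''(x_2)$, so both sides are constant. If they are only of product type, we will show that $P$-almost everywhere
$$m^+(\mu_1,x_1)\asymp m^+(\nu_1,x_1+x_2)\asymp m^+(\mu_2,x_2).$$
The variables are again separated. Fixing $x_2$, we find that $\mu_1$ has essentially the same mass function throughout a set of positive measure.

**3.2 Mass Functions of Singular Continuous Measures.** Discrete and absolutely continuous measures have essentially the same mass function almost everywhere, namely $1$ and $r$. The next lemma shows that there are no other examples. It is a variant of the results of Mattila (1979), with dilations of the argument allowed.

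**Lemma 3.** *Let $\alpha$ be a finite measure on $\mathbb R$ and $\phi$ be as in definition 2. Then $\{u\in N(\alpha):m^+(\alpha,u)\asymp\phi\}$ is $\alpha$-null.*

**Proof.** Otherwise there are $C\geq1$ and a compact $K\subset N(\alpha)$ with $\alpha(K)>0$ such that
$$C^{-1}\phi(r/C)\le\alpha[a,a+r]\le C\phi(Cr)\qquad(a\in K,\ r<1/C).\tag{3.2}$$
Lebesgue measure and the restriction of $\alpha$ to $\mathbb R\setminus K$ both vanish on $K$. By lemma 2ii, there is $u\in K$ with
$$r=o(\alpha[u,u+r]),\qquad\alpha([u,u+r]\setminus K)=o(\alpha[u,u+r]).\tag{3.3}$$
The first relation and equation 3.2 give $\phi(s)/s\to\infty$ as $s\to0$. Taking near-minimizers of $\phi(s)/s$ on small intervals $(0,\delta]$, we find arbitrarily small $s$ with
$$\frac{\phi(t)}t\ge\frac{\phi(s)}{2s}\qquad\text{for all }t\le s.$$

Put $r:=s/C$. The open set $(u,u+r)\setminus K$ is a disjoint union of intervals $(a_j,a_j+\ell_j)$ with $a_j\in K$. Since $K$ is Lebesgue null, $\sum\ell_j=r$. No $a_j$ is an atom, so
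$$\alpha([u,u+r]\setminus K)\ge\sum_j\alpha[a_j,a_j+\ell_j/2]\ge\frac1C\sum_j\phi\Big(\frac{\ell_j}{2C}\Big)\ge\frac{\phi(s)}{4C^3}\ge\frac{\alpha[u,u+r]}{4C^4}.$$
This contradicts the second relation in equation 3.3. ∎

**3.3 Proof of Theorem 1.** In lemmas 4 and 5, we assume only that $\mathbf S$ and $\mathbf f(\mathbf S)$ are of product type.

Let $f_i(I;\mathbf x)$ be the set of values of $f_i$ when the $k$th coordinate of $\mathbf x$ ranges over $I$ and the others are fixed. Where $\partial_kf_i(\mathbf x)\neq0$, put
$$D_{ik}(\mathbf x):=\lim_{I\to x_k}\frac{\nu_i(f_i(I;\mathbf x))}{\mu_k(I)}.\tag{3.4}$$
For $I=[x_k-a,x_k+b]$, numerator and denominator are Borel in $\mathbf x$ and right-continuous in $(a,b)$. Hence rational $a,b\ge0$ suffice, and $D_{ik}$ is a Borel function on a Borel set.

With the other coordinates fixed, $f_i$ is locally strictly monotone in $x_k$, so the numerator is a measure as a function of $I$. By lemma 2ii and Fubini's theorem, $D_{ik}$ exists and is finite $\mu$-almost everywhere on $\{\partial_kf_i\neq0\}$. By lemma 1, this also holds $P$-almost everywhere.

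**Lemma 4.** *For $P$-almost all $\mathbf x$, $D_{ik}(\mathbf x)>0$ for every essential entry $(i,k)$ of $\mathbf J_{\mathbf f}(\mathbf x)$.*

**Proof.** Cover $\Omega$ by countably many open sets on which $\mathbf f$ is injective. On each of them, $\tilde\nu(E):=\nu(\mathbf f(E))$ is a measure, and $P\ll\tilde\nu$ by lemma 1. Write $B_r:=B_r(\mathbf x)$. By lemma 2i, the ratios $P(B_r)/\tilde\nu(B_r)$, $\mu(B_r)/P(B_r)$, and $r^n/\mu(B_r)$ have finite limits for $P$-almost all $\mathbf x$. For such $\mathbf x$, there is $c>0$ with
$$\nu(\mathbf f(B_r))\ge c\,\mu(B_r)\ge c^2r^n\tag{3.5}$$
for all small $r$.

Let $\pi$ be a transversal of $\mathbf J_{\mathbf f}(\mathbf x)$, and put $I_k:=[x_k-Mr,x_k+Mr]$. All $\partial_{\pi(i)}f_i(\mathbf x)$ are nonzero. So if $M>1$ is large enough, then $\mathbf f(B_r)\subset\prod_if_i(I_{\pi(i)};\mathbf x)$ for all small $r$. With $L:=M\sqrt n$, this gives
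$$c\,\mu(B_r)\le\Big(\prod_iD_{i\pi(i)}(\mathbf x)+o(1)\Big)\mu(B_{Lr}).$$
If the product were zero, then $\mu(B_{r/L})\le L^{-n-1}\mu(B_r)$ for all small $r$. Iterating this contradicts $\mu(B_r)\ge cr^n$. ∎

Let $\sigma_{ik}$ be the sign of $\partial_kf_i(\mathbf x)\ne0$, and let $\varepsilon=\pm$. If $I$ is the interval of length $r$ on side $\varepsilon$ of $x_k$, then $f_i(I;\mathbf x)$ is an interval of length comparable to $r$ on side $\varepsilon\sigma_{ik}$ of $f_i(\mathbf x)$. So $P$-almost everywhere,
$$m^{\varepsilon\sigma_{ik}}(\nu_i,f_i(\mathbf x))\preceq m^\varepsilon(\mu_k,x_k),\quad\text{with }\asymp\text{ if }(i,k)\text{ is essential}.\tag{3.6}$$
Consequently, if $(i,k)$ is essential and the entry $(i,l)$ is nonzero, then
$$m^\varepsilon(\mu_k,x_k)\preceq m^{\varepsilon\sigma}(\mu_l,x_l)\quad\text{for }\varepsilon=\pm,\text{ where }\sigma:=\sigma_{ik}\sigma_{il}.\tag{3.7}$$

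**Lemma 5.** *For $P$-almost all $\mathbf x$, the following holds. If $(i,k)$ and $(i,l)$ are essential entries of $\mathbf J_{\mathbf f}(\mathbf x)$ with $k\ne l$, then either $x_k$ and $x_l$ are atoms of $\mu_k$ and $\mu_l$, or $x_k\in R(\mu_k)$ and $x_l\in R(\mu_l)$.*

**Proof.** Equation 3.7 holds in both directions, so $m^\varepsilon(\mu_k,x_k)\asymp m^{\varepsilon\sigma}(\mu_l,x_l)$. For fixed $x_l$, apply lemma 3 to $\mu_k$ and each of the two functions $m^\pm(\mu_l,x_l)$. By Fubini's theorem, the points that satisfy this relation and have $x_k\in N(\mu_k)$ form a $\mu$-null set, hence a $P$-null set. The same holds with $k$ and $l$ exchanged. Finally, a point is an atom exactly when its mass functions do not tend to zero, and $\asymp$ preserves this property. ∎

**Proof of Theorem 1.** The assumption excludes both alternatives of lemma 5 almost surely. So no row of $\mathbf J_{\mathbf f}(\mathbf S)$ has two essential entries, and the transversal is unique. ∎

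The same argument gives the nonlinear version of Host's theorem.

**Corollary 2.** *Let $W=g(U,V)$, where $g$ is $\mathcal C^1$ with nowhere vanishing partial derivatives. If $(U,V)$, $(W,V)$, and $(U,W)$ are of product type, then the law of $(U,V)$ is the sum of a discrete and an absolutely continuous measure.*

**Proof.** The entry $\partial_1g$ is essential for the map $(g,x_2)$, and $\partial_2g$ is essential for $(x_1,g)$. By equation 3.6, the mass functions of $U$ and of $V$ are equivalent to those of $W$. The proof of lemma 5 now applies, and lemma 1 gives the claim. ∎

**3.4 Example: Every Triangular Matrix Occurs.** Let $\mathbf A\in\mathrm{Gl}(n)$ be triangular up to permutations. We construct independent singular continuous sources for which $\mathbf{AS}$ is of product type. Permuting and scaling coordinates preserve product type, so we may take $\mathbf A$ lower triangular with unit diagonal.

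Fix $0<\eta<1$. For each $j\ge1$, choose successively finite sets $F_{1j},\dots,F_{nj}\subset\mathbb R$, each with at least two elements, such that
$$|(F_{kj}+t)\setminus F_{kj}|\le\frac{\eta}{2^jn}|F_{kj}|\qquad\text{for all }t\in\sum_{l<k}a_{kl}F_{lj}.$$
A large cube in the free abelian group generated by $1$ and these finitely many $t$ will do. Let $\boldsymbol\xi_j$ be independent and uniform on $F_j:=\prod_kF_{kj}$. Then $\mathbf A\boldsymbol\xi_j\notin F_j$ has probability at most $\eta2^{-j}$.

Put $\mathbf S:=\sum_j\epsilon_j\boldsymbol\xi_j$. Let $\epsilon_j>0$ decrease so fast that, for every $M$, each coordinate of $\sum_{j>M}\epsilon_j\boldsymbol\xi_j$ is smaller in modulus than both a third of the least gap in the sets $\epsilon_MF_{kM}$ and $2^{-M}/\prod_{j\le M}|F_j|$. By the first bound, $S_k$ determines its digits, so it has no atoms. By the second, its range is Lebesgue null. The sources are therefore independent and singular continuous.

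The laws of $\mathbf A\boldsymbol\xi_j$ and $\boldsymbol\xi_j$ agree on $F_j\cap\mathbf AF_j$. Consider the event that $\mathbf A\boldsymbol\xi_j\in F_j$ for all $j>M$. On it, the law of $\mathbf{AS}$ is dominated by a finite sum of translates of the separated law of $\sum_{j>M}\epsilon_j\boldsymbol\xi_j$. These events have probability tending to one, so $\mathbf{AS}$ is of product type by lemma 1.

Moreover, by uniqueness of the digits, the laws of $\mathbf{AS}$ and $\mathbf S$ coincide on the compact set $\sum_j\epsilon_j(F_j\cap\mathbf AF_j)$. This set has probability at least $1-\eta$.

## 4 Removing the Triangular Indeterminacy

Call a map *trivial* if it has the form $\mathbf x\mapsto(h_1(x_{\pi(1)}),\dots,h_n(x_{\pi(n)}))$ with a permutation $\pi$ and Borel functions $h_i$. In the example, the sources have different laws, and some of them look uniform at certain scales. We show that both features are needed.

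**Theorem 2 (Analytic mixtures).** *Let $\Omega$ be convex, $\mathbf f$ be real analytic, and all sources be singular continuous. Let $\mathbf S$ and $\mathbf f(\mathbf S)$ be of product type.*

*i. After permuting inputs and outputs, each $f_i$ depends only on $x_1,\dots,x_i$.*

*ii. If the law of $\mathbf S$ has the same null sets as that of an i.i.d. vector, then $\mathbf f$ is trivial.*

**Proof.** The zero set of a nonzero analytic function is null for every product of atomless measures. This follows on boxes by induction and Fubini's theorem, since in one variable there are only countably many zeros. So almost surely, the zero entries of $\mathbf J_{\mathbf f}(\mathbf S)$ are exactly the partial derivatives that vanish identically. Part i now follows from theorem 1 and convexity.

For ii, we may assume that $\mathbf S$ is i.i.d. with marginal $\alpha$. Suppose that $(i,k)$ is essential and $\partial_lf_i\not\equiv0$ for some $l\ne k$. For almost all $\mathbf x$, equation 3.7 holds at $\mathbf x$ with a sign $\sigma$. It also holds, with a sign $\tau$, at the point obtained by exchanging $x_k$ and $x_l$. Therefore
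$$m^+(\alpha,x_k)\preceq m^\sigma(\alpha,x_l)\preceq m^{\sigma\tau}(\alpha,x_k)\preceq m^\tau(\alpha,x_l)\preceq m^+(\alpha,x_k).$$
So $m^+(\alpha,x_k)\asymp m^\sigma(\alpha,x_l)$ almost everywhere. Fixing $x_l$ contradicts lemma 3. ∎

**Definition 4.** *A measure $\alpha$ is* flat *at $u$ if one of its mass functions $m$ at $u$ satisfies $m(tr_j)/m(r_j)\to t$, uniformly in $t\in(0,1]$, along some sequence $r_j\to0$. It is* nonflat *if the points at which it is flat are contained in an $\alpha$-null set.*

For example, let the base-$b$ digits of a source be i.i.d. and neither uniform nor constant. An interval of length $r_j$ contains a $b$-adic interval of length at least $r_j/(2b)$. Flatness would give the $b$ subintervals of the latter asymptotically equal positive masses, whereas their masses are proportional to the digit probabilities. So such a source is flat nowhere. This covers the Cantor distribution, and also biased binary digits, which have full support.

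**Theorem 3 ($\mathcal C^1$ mixtures).** *Let $\mathbf S$ be of product type with nonflat sources. Then $\mathbf f(\mathbf S)$ is of product type if and only if there are countably many trivial maps $\mathbf h^{(j)}$ such that almost surely $\mathbf f(\mathbf S)=\mathbf h^{(j)}(\mathbf S)$ for some $j$.*

*In this case, if the sources have no atoms and $\Omega$ is convex and contained in the support of $\mathbf S$, then $\mathbf f$ itself is trivial.*

**Proof.** A trivial map sends $\mu$ to a separated measure, so the condition is sufficient by lemma 1.

For necessity, fix $(i,k)$. By lemma 4 and the theorems of Egorov and Lusin, the set where $(i,k)$ is essential is covered, up to a $P$-null set, by countably many compact sets $K$ with the following properties. On $K$, the function $D:=D_{ik}$ is continuous and positive, the convergence in equation 3.4 is uniform, and $\mu_k$ is not flat at $x_k$.

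We claim that if $\mathbf x^q\to\mathbf x$ in $K$ and $x_k^q=x_k$ for all $q$, then $f_i(\mathbf x^q)=f_i(\mathbf x)$ for large $q$. Translate so that $x_k=0$. For $t$ near $0$, put
$$g(t):=f_i(\mathbf x+t\mathbf e_k),\qquad T_q(t):=g^{-1}\big(f_i(\mathbf x^q+t\mathbf e_k)\big),\qquad\beta(E):=\nu_i(g(E)).$$
Then $T_q$ tends to the identity in $\mathcal C^1$ on a fixed neighborhood of $0$. If the claim fails, we may assume, after passing to a subsequence and possibly reflecting the $k$th axis, that the numbers $\delta_q:=T_q(0)$ are positive and distinct. By the choice of $K$, any sequence of intervals $I_q\to0$ satisfies
$$\frac{\beta(T_q(I_q))}{\mu_k(I_q)}\to D(\mathbf x),\qquad\frac{\beta(I_q)}{\mu_k(I_q)}\to D(\mathbf x).\tag{4.1}$$
Equation 3.4 also gives $\beta\{\delta_q\}=D(\mathbf x^q)\mu_k\{0\}$. Since $\beta$ is finite, this forces $\mu_k\{0\}=0$, and hence $\beta\{\delta_q\}=0$.

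Let $t_j$ be the $j$th iterate of $0$ under $T_q$. For fixed $j$ and $q\to\infty$, we have $t_j=(j+o(1))\delta_q$. Since $T_q[0,t_j]=[t_1,t_{j+1}]$, equation 4.1 yields
$$\beta[0,t_{j+1}]=\beta[0,t_1]+(1+o(1))\beta[0,t_j].$$
By induction, $\beta[0,t_j]=(j+o(1))\beta[0,t_1]$, and by equation 4.1 the same holds for $\mu_k$. So for fixed $L$ and $j\le L$, both $t_j/t_L$ and $\mu_k[0,t_j]/\mu_k[0,t_L]$ tend to $j/L$. By monotonicity, for large $q$,
$$\sup_{0<t\le1}\Big|\frac{\mu_k[0,t\,t_L]}{\mu_k[0,t_L]}-t\Big|\le\frac2L.$$
As $L$ is arbitrary, $\mu_k$ is flat at $0$. This contradiction proves the claim.

For a closed box $Q$ with rational vertices, let $h_{K,Q}(u)$ be the maximum of $f_i$ on $\{\mathbf x\in K\cap Q:x_k=u\}$, and $0$ if this set is empty. This function is upper semicontinuous on the projection of $K\cap Q$, hence Borel. By the claim, each $\mathbf x\in K$ satisfies $f_i(\mathbf x)=h_{K,Q}(x_k)$ for some $Q$. Applying this to all entries of a transversal of $\mathbf J_{\mathbf f}(\mathbf x)$ shows that $\mathbf f$ agrees at almost every $\mathbf x$ with one of countably many trivial maps.

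For the last assertion, let $\mathbf f$ agree on a Borel set $E$ with a trivial map with permutation $\pi$, and let $l\ne\pi(i)$. On each line parallel to $\mathbf e_l$, the function $f_i$ is constant along $E$. So $\partial_lf_i$ vanishes at all but countably many points of $E$ on this line, hence $\mu$-almost everywhere on $E$. It follows that $\mathbf J_{\mathbf f}$ is a scaled permutation matrix on a dense subset of $\Omega$. By continuity and invertibility, this holds on all of $\Omega$ with a fixed permutation. By convexity, $\mathbf f$ is trivial. ∎

**4.1 Example: Bi-Lipschitz Mixtures.** Theorem 3 fails if $\mathcal C^1$ is weakened to bi-Lipschitz. Let $S_1,S_2$ have independent base-7 digits, uniform on $\{1,3,5\}$, and label these digits by $\mathbb Z/3$. The first digits determine nine disjoint closed squares $Q_{a,b}$ in the open unit square. Choose a diffeomorphism $\psi_0$ of the plane that is the identity outside the unit square and translates each $Q_{a,b}$ onto $Q_{a+b,a-b}$. It is obtained by shrinking the squares, moving them, and expanding them again.

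Let $\psi_j$ act as a rescaled copy of $\psi_0$ in each of the $9^j$ squares of generation $j$, and as the identity elsewhere. In the chain rule for $\psi_j\circ\dots\circ\psi_0$, at most one factor differs from $\mathbf I$ at any point. So these maps are uniformly bi-Lipschitz, and they converge to a bi-Lipschitz map $\mathbf f$ that replaces every digit pair $(a,b)$ by $(a+b,a-b)$. Thus $\mathbf f(\mathbf S)$ has the same law as $\mathbf S$, yet each output is independent of each single source.

## 5 Locality of Linear BSS

Say that a source has a *log-quadratic piece* if on some open interval its law has a density $\exp(at^2+bt+c)$ with $a\ne0$ of either sign. If instead $a=0$, it has a *log-linear piece*. Write $\mathbf A\sim\mathbf I$ if $\mathbf A$ is a scaled permutation matrix.

**Theorem 4 (Local separability of linear BSS).** *Let $n\ge2$ and let $\mathbf S$ be independent with atomless sources. The following are equivalent:*

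*i. No source has a log-linear piece, and at most one has a log-quadratic piece.*

*ii. If $\mathbf A\in\mathrm{Gl}(n)$ and $\mathbf{AS}$ is locally separated at some point of its support, then $\mathbf A\sim\mathbf I$.*

No density, moment, or whitening is assumed. Some restriction on atoms is needed, because an isolated atom is locally separated in all coordinates. By section 3.4, the open window cannot be replaced by a compact set, even one of probability close to one.

**Proof.** Suppose that i fails. If $S_1$ has a log-linear piece, then $(S_1+S_2,S_2,\dots,S_n)$ locally has the separated law $e^{b(y_1-y_2)+c}\,dy_1\,\mu_2(dy_2)\cdots\mu_n(dy_n)$. If $S_1,S_2$ have log-quadratic pieces, mix them by a matrix $\not\sim\mathbf I$ that preserves the form $a_1x_1^2+a_2x_2^2$. In both cases, ii fails.

Now assume i. Let $\mu(E)=\lambda(\mathbf AE)$ for all Borel sets $E$ near $\mathbf z\in\operatorname{supp}\mu$, with $\lambda$ separated. We prove $\mathbf A\sim\mathbf I$ by induction on $n$, the case $n=1$ being trivial. Permute rows and columns so that
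$$\mathbf A=\begin{pmatrix}\mathbf A'&\mathbf 0\\ \mathbf C&\mathbf A''\end{pmatrix},$$
where $\mathbf A''$ is square of the smallest possible size $d$, $1\le d\le n$. Split $\mathbf x$, $\mu$, and $\lambda$ accordingly, and take a small open box $U'\times U''$ around $\mathbf z$.

Put $\kappa_{\mathbf x'}(E):=\lambda''(\mathbf C\mathbf x'+\mathbf A''E)$ and $\rho(E):=\lambda'(\mathbf A'E)$. For continuous $\chi$ with compact support in $U''$, the integral $\kappa_{\mathbf x'}(\chi)$ is continuous in $\mathbf x'$, and
$$\mu''(\chi)\,\mu'(d\mathbf x')=\kappa_{\mathbf x'}(\chi)\,\rho(d\mathbf x')\quad\text{on }U'.$$
Choose $\chi_0\ge0$ with $\chi_0(\mathbf z'')>0$ and $\mu''(\chi_0)=1$, and set $w(\mathbf x'):=\kappa_{\mathbf x'}(\chi_0)$. Since $\mathbf{Az}\in\operatorname{supp}\lambda$, we have $w(\mathbf z')>0$. Shrink $U'$ so that $w>0$ on it. Then
$$\mu'=w\rho\ \text{ on }U',\qquad\kappa_{\mathbf x'}=w(\mathbf x')\mu''\ \text{ on }U''\quad\text{for all }\mathbf x'\in U'\cap\operatorname{supp}\mu'.\tag{5.1}$$

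*Case $d\ge2$.* By equation 5.1 at $\mathbf z'$, or by assumption if $d=n$, there is a separated measure $\theta$ with $\mu''(E)=\theta(\mathbf A''E)$ for $E\subset U''$.

By minimality of $d$, the matrix $\mathbf A''$ has no $s\times(d-s)$ zero submatrix with $0<s<d$. So each of its rows has at least two nonzero entries. The same holds for $\mathbf B:=(\mathbf A'')^{-1}$, since a row of $\mathbf B$ proportional to a unit vector would give such a row of $\mathbf A''$. By the Frobenius-König theorem, a square matrix of size $d-1$ without a transversal has an $s\times(d-s)$ zero submatrix. Applied to the minors of $\mathbf A''$, this shows that every nonzero entry is essential.

Now apply lemma 5 to $\mathbf S''$ conditioned on $U''$. There are no atoms, so each of its $d$ sources has a density $p_k$ on the corresponding side of $U''$. Hence $\theta$ is absolutely continuous on $\mathbf A''U''$.

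Let $V\subset\mathbf A''U''$ be an open box around $\mathbf A''\mathbf z''$. The image of $\theta|_V$ under $\mathbf y\mapsto(\mathbf{By})_k$ is a convolution of nonzero measures, at least two of which have densities. Truncating these densities shows that the image has a density bounded below by a nonzero continuous nonnegative function. The image is also the $k$th marginal of $\mu''|_{\mathbf BV}$, so it is dominated by $\mu_k$. Thus $p_k$ is bounded away from zero on some open interval $I_k$, and $h_k:=\ln p_k$ is integrable there.

We can now use Theis's argument in the sense of distributions. On $\mathbf A''\prod I_k$, the function $\sum_kh_k((\mathbf{By})_k)$ is, up to a constant, the logarithmic density of $\theta$. It is therefore locally a sum of integrable functions of the single variables $y_i$, and so
$$\sum_kb_{ki}b_{kj}h_k''(x_k)=0\quad\text{on }\prod I_k\qquad(i\ne j).$$
For given $k$, choose $i\ne j$ with $b_{ki}b_{kj}\ne0$. Integrating the other variables against test functions of integral one shows that $h_k''$ is constant. So each of $d\ge2$ sources has a log-linear or log-quadratic piece, contrary to i.

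*Case $d=1$.* Write $\mathbf A''=a$ and suppose $\mathbf C\ne\mathbf 0$. The supports of the sources have no isolated points. So there are $\mathbf x'_q\to\mathbf z'$ in $\operatorname{supp}\mu'$ with $t_q:=\mathbf C(\mathbf x_q'-\mathbf z')/a\ne0$. Put $\gamma_q:=w(\mathbf x_q')/w(\mathbf z')$. For a test function $\chi$ on $U''$ and large $q$, equation 5.1 gives
$$\int\frac{\chi(s-t_q)-\chi(s)}{t_q}\,\mu_n(ds)=\frac{\gamma_q-1}{t_q}\int\chi\,d\mu_n.$$
The left side converges, so $(\gamma_q-1)/t_q$ has a limit $b$, and the distributional derivative of $\mu_n$ on $U''$ is $b\mu_n$. Then $S_n$ has a log-linear piece, contrary to i.

Hence $\mathbf C=\mathbf 0$ and $w$ is constant. By equation 5.1, $\mathbf A'\mathbf S'$ is locally separated at $\mathbf A'\mathbf z'$, and the induction hypothesis finishes the proof. ∎

## 6 Conclusion

Linear BSS is local for all atomless sources except those with log-linear pieces or with two log-quadratic ones. For singular continuous sources, null sets alone force a triangular Jacobian under any $\mathcal C^1$ mixing, and this cannot be improved in general. For analytic mixtures of i.i.d. singular continuous sources, any analytic demixing whose outputs merely have finite mutual information recovers the sources.

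These results concern exact distributions and do not provide an algorithm. A natural next step is a version at finite resolution, which would describe how fast the separators of a kernel-smoothed mixture grow as the bandwidth tends to zero. Vector-valued sources also remain open, because lemma 3 uses the order of the line.
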